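# Exact worst-case deviation probabilities for estimating conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest probability, over all loss distributions on a bounded interval, that the standard estimator of conditional value-at-risk errs by a given amount. Under explicit size and integrality conditions, this probability equals a binomial tail, for optimistic and for pessimistic errors alike. Without the integrality conditions, it lies between two neighboring binomial tails.

*Keywords:* Conditional value-at-risk; Concentration inequality; Extremal distribution; Binomial tail; Estimation

## 1. Introduction

Conditional value-at-risk (CVaR) is a coherent risk measure that averages the worst $\alpha$-fraction of the outcomes of a loss [1,14]. It is usually computed from a finite sample, so one needs to know how often the estimate is too large ("pessimistic") or too small ("optimistic").

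For $N$ independent samples of a loss in $[0,U]$, Brown [5] bounded the probability of a pessimistic error $\varepsilon$ by $e^{-2N\alpha^2(\varepsilon/U)^2}$. For continuous distributions, he bounded the probability of an optimistic error by

$$3e^{-N\alpha(\varepsilon/U)^2/5},\tag{1}$$

and he left open how tight these bounds are. Wang and Gao [17] obtained a pessimistic bound of the form (1), and later a large deviation principle [8]. Other authors have developed data-dependent confidence bounds [2,10,11,15], which address a different question and can be narrower on particular samples.

The best replacement for (1) that we can extract from the literature comes from Reeve's local Dvoretzky–Kiefer–Wolfowitz inequality [13]. Applied to a tail of mass $\alpha\le1/2$, it gives the Chernoff bound of a binomial distribution. This has the right exponent but still overstates the probability.

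Here we compute the worst-case probability itself. Let $B_p$ denote a binomial random variable with parameters $N$ and $p$. For $\alpha\le1/2$ and $0<\varepsilon\le U$, we prove the following.

1. If $N\alpha\varepsilon/U\ge3$ and $N\alpha$ is an integer, the largest probability of a pessimistic error of at least $\varepsilon$ is exactly
$$\mathbb P\big(B_{\alpha(1-\varepsilon/U)}\ge N\alpha\big).$$
2. If $N\alpha(\varepsilon/U)^2\ge5$ and $N\alpha(1-\varepsilon/U)$ is an integer, the largest probability of an optimistic error of at least $\varepsilon$ is exactly
$$\mathbb P\big(B_\alpha\le N\alpha(1-\varepsilon/U)\big).$$

The second statement is our main result. It needs no continuity assumption, and its size condition holds whenever (1) is less than one. For example, take $N=10^4$, $\alpha=0.05$ and $\varepsilon=0.1U$. Then (1) is about $1.10$, the Chernoff bound is about $0.066$, and the exact worst case is about $0.01$.

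We also give two-sided bounds for noninteger parameters and for $\alpha>1/2$. The optimistic formula is false in general if either $\alpha\le1/2$ or the size condition is dropped, although we do not claim that the constant 5 is the smallest possible.

Throughout, $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and $E_0,E_1,\dots$ are independent exponential random variables with mean one.

## 2. Background

Let $X$ be a random loss and let $\alpha\in(0,1]$.

**Assumption 2.1.** The loss $X$ takes values in $[0,U]$, and $X_1,\dots,X_N$ are independent copies of $X$.

**Definition 2.1.** The CVaR of $X$ at level $\alpha$ and its *simple estimate* are

$$C=\inf_v\Big\{v+\frac1\alpha\mathbb E(X-v)^+\Big\},\qquad \widehat C=\inf_v\Big\{v+\frac1{N\alpha}\sum_{i=1}^N(X_i-v)^+\Big\}.\tag{2}$$

Both infima are attained in $[0,U]$. If $X=q(V)$ with $V$ uniform on $(0,1)$ and $q$ nonincreasing, then $C=\alpha^{-1}\int_0^\alpha q$ (see [1]).

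**Definition 2.2.** For $0<\varepsilon\le U$, the *worst-case deviation probabilities* are

$$P^+=\sup\mathbb P(\widehat C\ge C+\varepsilon),\qquad P^-=\sup\mathbb P(\widehat C\le C-\varepsilon),$$

where the suprema range over all distributions on $[0,U]$.

By scaling, we take $U=1$ from now on. We write

$$k=N\alpha,\qquad t=k\varepsilon,\qquad p(s)=\frac{s+t}N\quad(0\le s\le N-t).$$

For integers $j\ge0$, let

$$b(j)=\mathbb P(B_{p(j)}\le j)\ \text{ if } j\le N-t,\qquad b(j)=0\ \text{ otherwise}.$$

Thus $b(j)$ is the probability that a binomial variable with mean $j+t$ falls at least $t$ below its mean.

If $X$ is Bernoulli with parameter $r\le\alpha$, then $kC=Nr$ and $k\widehat C=\min(B_r,k)$. Taking $r=1-p(j)$ and $r=p(j)$, respectively, gives

$$P^+\ge\max_{j\ge\lceil N-k\rceil}b(j),\qquad P^-\ge\max_{j\le\lfloor k-t\rfloor}b(j).\tag{3}$$

Our task is to prove matching upper bounds.

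## 3. The worst case for upper deviations via Gaffke

Our starting point is the following theorem, conjectured by Gaffke [7]. The form below is also recorded in [12, Eq. (2) and Theorem 2.1].

**Theorem 3.1** (Vlassis and Thomas [16])**.** *For $x\in[0,\infty)^N$, let $\mathcal K(x)=\mathbb P\big(\sum_{i=1}^N(x_i-1)E_i\le E_0\big)$. If $\xi_1,\dots,\xi_N$ are independent and nonnegative with means at most one, then $\mathbb P(\mathcal K(\xi)\le\delta)\le\delta$ for all $\delta\in[0,1]$.*

We first convert this into a binomial comparison for sums. Bentkus [3] proved such comparisons up to a constant factor. We need one without that factor, together with a derivative estimate, and we treat it as a tool without claiming priority for it. The device of comparing weighted exponential sums by locating a mode is due to Bock et al. [4].

For a list $\mathbf a=(a_0,\dots,a_n)$, let $F(\mathbf a)=\mathbb P(\sum a_iE_i\ge0)$. Suppose that $\mathbf a$ has entries of both signs. Then $\sum a_iE_i$ has a positive, continuous, log-concave density $f_{\mathbf a}$. Appending an entry $c\ne0$ convolves it with an exponential density, so $f_{\mathbf a,c}$ is continuously differentiable and

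$$f_{\mathbf a}=f_{\mathbf a,c}+cf'_{\mathbf a,c}.\tag{4}$$

For $c=0$, the last term is read as zero.

Weighting the distribution of $E_i$ by $E_i$ produces the sum of two independent exponentials. Hence

$$\frac{\partial F}{\partial a_i}=f_{\mathbf a,a_i}(0),\qquad zf_{\mathbf a}(z)=\sum_ia_if_{\mathbf a,a_i}(z).\tag{5}$$

Taking the value and the derivative of the second identity at $z=0$, and using (4), gives

$$\sum_ia_if_{\mathbf a,a_i}(0)=0,\qquad\sum_if_{\mathbf a,a_i}(0)=nf_{\mathbf a}(0).\tag{6}$$

**Lemma 3.1.** *Let $0<p<1$. Let $\mathbf c$ be a list of $n+2$ numbers in $[-p,1-p]$, at least one positive and at least two negative, whose sum is $-p-\sigma$ with $\sigma\ge0$. Then*

$$-f'_{\mathbf c}(0)\ge\frac{\sigma}{np(1-p)}f_{\mathbf c}(0).$$

**Proof.** Write $\mathbf c=(\mathbf a,c)$, where $c$ is a smallest entry. Then $\mathbf a$ has entries of both signs and $\sum a_i\le-\sigma$. Put $f_i=f_{\mathbf a,a_i}$ and $\lambda=-f'_{\mathbf c}(0)/f_{\mathbf c}(0)$. By (4),

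$$\frac{f_i}{f_{\mathbf c}}=\frac{1+c\chi}{1+a_i\chi},\qquad\text{where }\chi=(\log f_{\mathbf a,c,a_i})'.$$

The denominator is positive, $\chi$ is nonincreasing, and $c\le a_i$. The ratio is therefore nondecreasing, so $-f_i'(0)\le\lambda f_i(0)$ whenever $a_i\neq0$. By (6) and (4),

$$\sigma f_{\mathbf a}(0)\le\sum_ia_i\big(f_i(0)-f_{\mathbf a}(0)\big)=-\sum_ia_i^2f_i'(0)\le\lambda\sum_ia_i^2f_i(0).$$

In particular, $\lambda\ge0$. Since $a_i^2\le p(1-p)+(1-2p)a_i$, (6) bounds the last sum by $np(1-p)f_{\mathbf a}(0)$. □

Let $t\ge3$. For $s\in[0,N-t]$, write $p=p(s)$ and $\theta=s-\lfloor s\rfloor$, and define

$$\mathbf a(s)=\big(\underbrace{1-p,\dots,1-p}_{\lfloor s\rfloor+1},\ \theta-p,\ \underbrace{-p,\dots,-p}_{N-\lfloor s\rfloor-1}\big),\qquad G(s)=F(\mathbf a(s)).$$

The function $G$ is continuous, and $G(N-t)=0$. At integers we have $G(j)=b(j)$, because $(E_0+\dots+E_j)/(E_0+\dots+E_N)$ is distributed as the $(j+1)$st smallest of $N$ independent uniform variables.

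**Proposition 3.1.** *Let $t\ge3$ and $0\le s\le N-t$. If $Y_1,\dots,Y_N$ are independent, take values in $[0,1]$ and have mean $p=p(s)$, then*

$$\mathbb P\Big(\sum_iY_i\le s\Big)\le G(s)\le\max\{b(\lfloor s\rfloor),b(\lceil s\rceil)\}.\tag{7}$$

*Moreover, at noninteger $s<N-t$,*

$$G'(s)\le0\ \text{ if }\theta\le p,\qquad \frac{G'(s)}{G(s)}\ge(\theta-p)\Big(\frac{t-2}{Np(1-p)}\Big)^2\ \text{ if }\theta\ge p.\tag{8}$$

**Proof.** The case $p=1$ is trivial, so let $p<1$. For $y\in[0,1]^N$, put $\mathbf a=(1-p,y_1-p,\dots,y_N-p)$. We claim that $\sum y_i\le s$ implies $F(\mathbf a)\le G(s)$.

By monotonicity we may assume $\sum y_i=s$. Then $\sum_{i\ge1}a_i=-t$, so at least three entries are negative. If $y_i\ge y_l$, (4) and (5) give

$$\frac{\partial F}{\partial a_i}-\frac{\partial F}{\partial a_l}=-(a_i-a_l)f'_{\mathbf a,a_i,a_l}(0).$$

The list $(\mathbf a,a_i,a_l)$ has sum at most $3(1-p)-t\le-p$, so this difference is nonnegative by Lemma 3.1. Thus moving mass from a smaller coordinate of $y$ to a larger one cannot decrease $F$. Finitely many such moves leave at most one coordinate in $(0,1)$, which proves the claim.

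Since $F(\mathbf a)=\mathcal K(x)$ for $x_i=(1-y_i)/(1-p)$, Theorem 3.1 now gives the first inequality in (7).

Next let $\mathbf a=\mathbf a(s)$ and $g=f_{\mathbf a,\theta-p}$. By (5), (6) and (4),

$$G'(s)=g(0)-\frac1N\sum_if_{\mathbf a,a_i}(0)=g(0)-f_{\mathbf a}(0)=-(\theta-p)g'(0).$$

The list defining $g$ has $N+2$ entries and sum $1+\theta-t-2p$. Lemma 3.1 gives $-g'(0)\ge\lambda g(0)$ with $\lambda=(t-2)/(Np(1-p))$. This proves the first part of (8).

By log-concavity, $g(z)\le g(0)e^{-\lambda z}$ for $z\ge0$. If $\theta\ge p$, it follows that $g(0)\ge\lambda F(\mathbf a,\theta-p)\ge\lambda G(s)$, which proves the second part.

Finally, $\theta-p$ increases between consecutive integers. On each such interval, truncated at $N-t$ if necessary, (8) shows that $G$ is largest at an endpoint. This gives the second inequality in (7). □

We also need to compare consecutive values of $b$.

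**Lemma 3.2.** *Let $t\ge3$ and let $1\le j\le N-t$ be an integer. For $\theta\in[0,1]$, put $p=p(j-1+\theta)$, $\pi(\theta)=\mathbb P(B_p=j)$ and $w=-\pi'$. Then*

$$b(j)-b(j-1)=\int_0^1(1-p-\theta)\,w\,d\theta.\tag{9}$$

*If $j\ge N/2$, then $b(j)\le b(j-1)$.*

**Proof.** Differentiation gives

$$(1-p)w=\pi\Big(1-\frac j{Np}\Big)\ge0.\tag{10}$$

The function $\mathbb P(B_p\le j-1)+\theta\pi$ equals $b(j-1)$ at $\theta=0$ and $b(j)$ at $\theta=1$. Its derivative is $-j\pi/(Np)+\pi-\theta w=(1-p-\theta)w$, which proves (9).

Now let $j\ge N/2$, so that $p\ge1/2$, and put $W=(1-p)w$. By (10), $-W'\le w(1-j/(Np))\le(2p-1)w$. Integration by parts yields

$$\int_0^1(1-2\theta)W\,d\theta=-\int_0^1\theta(1-\theta)W'\,d\theta\le\int_0^1\theta(2p-1)w\,d\theta.$$

Since $1-p-\theta=(1-p)(1-2\theta)-(2p-1)\theta$, the integral in (9) is nonpositive. □

We can now settle the pessimistic case.

**Theorem 3.2.** *If $t\ge3$, then*

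$$\max_{j\ge\lceil N-k\rceil}b(j)\le P^+\le\max_{j\ge\lfloor N-k\rfloor}b(j).$$

*If $\alpha\le1/2$, each maximum is attained at its smallest index. If in addition $N\alpha$ is an integer, then*

$$P^+=\mathbb P\big(B_{\alpha(1-\varepsilon)}\ge N\alpha\big).$$

**Proof.** The lower bound is (3). For the upper bound, we may assume $C\le1-\varepsilon$, since $\widehat C\le1$. Let $v\in[0,1]$ attain the first infimum in (2), and put $Y_i=1-(X_i-v)^+$. These variables have mean $p(s)$, where

$$s=N-k(C-v)-t\in[N-k,\,N-t].$$

By (2), $k\widehat C\le kv+N-\sum Y_i$. Thus $\widehat C\ge C+\varepsilon$ implies $\sum Y_i\le s$, and (7) applies. The remaining statements follow from Lemma 3.2. □

## 4. The worst case for lower deviations via Gaffke and Hoeffding

Fixing $v$ in (2) bounds $\widehat C$ only from above, so the preceding argument does not apply to optimistic errors. We instead bound their probability by a value of $G$ plus a remainder. The remainder vanishes when $C=1$. We then show that for $C<1$, the value of $G$ is smaller by at least the size of the remainder.

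We use three known inequalities.

**Theorem 4.1.**

(a) (Hoeffding [9]) *If $Z_1,\dots,Z_n$ are independent, take values in $[0,1]$ and have mean $\mu$, then $\mathbb P(\frac1n\sum Z_i\le x)\le e^{-n\,\mathrm{kl}(x,\mu)}$ for $0\le x<\mu$.*

(b) (Zubkov and Serov [18]) *For $0<p<1$ and integers $1\le j<Np$,*
$$\mathbb P(B_p\le j)\ge\Phi\big(-\sqrt{2N\,\mathrm{kl}(j/N,p)}\big),$$
*where $\Phi$ is the standard normal distribution function.*

(c) (Kullback; see [6]) *For $x,y\in[0,1]$, $\ \mathrm{kl}(x,y)\ge2(x-y)^2+\frac49(x-y)^4$.*

The first step borrows Brown's idea [5] of conditioning on the number of samples in the $\alpha$-tail.

**Proposition 4.1.** *If $t\ge3$ and $C\ge\varepsilon$, then*

$$\mathbb P(\widehat C\le C-\varepsilon)\le G(kC-t)+e^{-k\,\mathrm{kl}(C-\varepsilon,\,C)},\tag{11}$$

*where the last term is zero if $C=1$.*

**Proof.** Write $X_i=q(V_i)$, with $q$ nonincreasing and the $V_i$ independent and uniform. Let $I=\{i:V_i\le\alpha\}$, $M=|I|$ and $S=\sum_{i\in I}X_i$.

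Suppose that $\omega_i\in[0,1]$ and $\sum\omega_i\le k$. Then $\sum\omega_iX_i\le kv+\sum(X_i-v)^+$ for every $v\ge0$, so $\sum\omega_iX_i\le k\widehat C$. Hence $k\widehat C\ge S$ when $M\le k$, and $\widehat C\ge S/M$ when $M>k$. It follows that

$$\mathbb P(\widehat C\le C-\varepsilon)\le\mathbb P(S\le kC-t)+\mathbb P(M>k,\ S/M\le C-\varepsilon).$$

The variables $X_i\mathbf 1\{V_i\le\alpha\}$ have mean $\alpha C=p(kC-t)$, so (7) bounds the first term. Given $I$, the $X_i$ with $i\in I$ are independent with mean $C$, so Theorem 4.1(a) bounds the second. □

The next two propositions control the two terms of (11). In both, we assume that

$$J\ge1\text{ is an integer},\qquad K=J+t\le N/2,\qquad c=t^2/K\ge5.\tag{12}$$

Then $t^2\ge5(t+1)$, so $t>5.8$ and $K>6$.

**Proposition 4.2.** *Under (12), for every $d\in[0,J]$,*

$$G(J-d)\le b(J)\,e^{-c(d/K)^2/2}.$$

**Proof.** Fix $i\in\{0,\dots,J-1\}$, and put

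$$j=J-i,\qquad m=j+t=K-i,\qquad\kappa_i=\frac{t^2(i+1/2)}{K^3}.$$

We will show that

$$G(j-\tau)\le b(j)e^{-\tau\kappa_i}\qquad(0<\tau\le1).\tag{13}$$

*Case 1:* $\tau=1$. Use the notation of Lemma 3.2 and let $r=Np-j\ge t-1$. Since $j\le t^2/5\le r^2$ and $r\le r^2$,

$$\pi''=\pi\,\frac{r^2-(1-p)j-pr}{(Np(1-p))^2}\ge0.$$

Thus $w$ and $1-p-\theta$ are both nonincreasing. Also, the integral of $1-p-\theta$ is $\frac12-(m-\frac12)/N>0$. Chebyshev's integral inequality, (9) and (10) give

$$b(j)-b(j-1)\ge w(1)\Big(\frac12-\frac{m-1/2}N\Big)=\pi(1)\,\frac tm\cdot\frac{N/2-m+1/2}{N-m}.$$

The last fraction increases with $N$, and $N\ge2K$, so it is at least $(i+\frac12)/(K+i)$.

For $1\le l\le j$,

$$\frac{\mathbb P(B_{m/N}=l-1)}{\mathbb P(B_{m/N}=l)}=\frac{l(N-m)}{(N-l+1)m}\le\frac jm.$$

Summing a geometric series gives $b(j)\le\pi(1)m/t$. Therefore

$$1-\frac{b(j-1)}{b(j)}\ge\frac{t^2(i+1/2)}{(K-i)^2(K+i)}\ge\kappa_i,$$

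which implies (13).

*Case 2:* $0<\tau<1$. Let $s=j-\tau$. If $1-\tau\le p(s)$, then (8) gives $G(s)\le b(j-1)$, and Case 1 applies.

Otherwise, on $[s,j)$ the function $\theta-p$ is affine and nonnegative, with terminal value $1-m/N$. On the same interval, $Np(1-p)\le m(1-m/N)$. Integrating (8), we obtain

$$\log\frac{b(j)}{G(s)}\ge\frac{\tau(t-2)^2}{2m^2(1-m/N)}\ge\frac{\tau(t-2)^2}{2m^2}.$$

This is at least $\tau\kappa_i$, because the arithmetic–geometric mean inequality gives

$$\frac{m^2(2i+1)}{K^3}\le\Big(\frac{2K+1}{3K}\Big)^3\le\Big(\frac{13}{18}\Big)^3<0.4<\Big(1-\frac2t\Big)^2.$$

This proves (13). For $d>0$, write $d=i+\tau$ with $0<\tau\le1$ and apply (13) repeatedly. The total exponent is

$$\sum_{l<i}\kappa_l+\tau\kappa_i=\frac{t^2}{2K^3}\big(i^2+\tau(2i+1)\big)\ge\frac{t^2d^2}{2K^3},$$

as required. The case $d=0$ is an equality. □

Taylor's formula gives, for real $d>0$ and $n\ge d+t$,

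$$n\,\mathrm{kl}\Big(\frac{d+t}n,\frac dn\Big)=\int_0^t(t-x)\Big(\frac1{d+x}+\frac1{n-d-x}\Big)dx.\tag{14}$$

**Proposition 4.3.** *Under (12), let $\eta=t/K$. For every $u\in(0,1-\eta]$,*

$$e^{-K\,\mathrm{kl}(u+\eta,\,u)}\le b(J)\big(1-e^{-cu^2/2}\big).$$

**Proof.** Define

$$\psi=\int_0^\eta(\eta-y)\Big(\frac1{1+y}+\frac1{1-y}\Big)dy=\sum_{n\ge1}\frac{\eta^{2n}}{n(2n-1)}.$$

The coefficients of this series sum to $2\log2$, so

$$\eta^2\le\psi\le\eta^2+(2\log2-1)\eta^4.\tag{15}$$

Use (14) with $n=N$ and $d=N-K\ge K$, together with the symmetry $\mathrm{kl}(x,y)=\mathrm{kl}(1-x,1-y)$. This gives $N\,\mathrm{kl}(J/N,K/N)\le K\psi$.

Put $z^2=2K\psi$, so that $2c\le z^2\le2.78c$ by (15). Theorem 4.1(b), the standard lower bound on the normal tail, and $c\ge5$ yield

$$b(J)\ge\Phi(-z)\ge\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(z+1/z)}\ge\frac{e^{-K\psi}}{4.5\sqrt c}.$$

Let $\Delta=(\mathrm{kl}(u+\eta,u)-\psi)/\eta^2$. Since $c=K\eta^2$, it suffices to prove

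$$4.5\sqrt c\,e^{-c\Delta}\le1-e^{-cu^2/2}.\tag{16}$$

As $2\log2-1<4/9$, Theorem 4.1(c) and (15) show that $\Delta\ge1$. For fixed $\Delta$ and $u$, the left side of (16) therefore decreases in $c\ge5$, while the right side increases. We may thus take $c=5$. Set $u_0=0.17$.

*Case 1:* $u\ge u_0$. Here (16) follows from

$$4.5\sqrt5\,e^{-5}<0.068<0.069<1-e^{-2.5u_0^2}.\tag{17}$$

*Case 2:* $u<u_0$. For $0\le y<1-u$,

$$\frac1{1-u-y}-\frac1{1-y}\ge\frac u{(1-y)^2}\ge u(1+2y).$$

Hence (14) gives $\Delta\ge\int_0^1(1-x)h(\eta x)\,dx$, where

$$h(y)=\frac1{u+y}-\frac1{1+y}+u(1+2y).$$

On $[0,1]$ we have $-h'(y)\ge(1+u)^{-2}-\frac14-2u>0$. Therefore

$$\Delta\ge\int_0^1(1-x)h(x)\,dx=L(u),\qquad L(u)=(1+u)\log\Big(1+\frac1u\Big)-2\log2+\frac{5u}6.$$

Now $L(u_0)=1.012\ldots>1$. The function $uL'(u)=u\log(1+1/u)-1+5u/6$ is increasing and is less than $-0.4$ at $u_0$. Thus $\Delta\ge1+0.4\log(u_0/u)$. By (17) and the concavity of $x\mapsto1-e^{-2.5x}$,

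$$4.5\sqrt5\,e^{-5\Delta}\le\frac{u^2}{u_0^2}\big(1-e^{-2.5u_0^2}\big)\le1-e^{-2.5u^2}.\qquad\square$$

These estimates combine to give our main result.

**Theorem 4.2.** *Let $J=\lceil k-t\rceil$ and $K=J+t$, so that $k\le K<k+1$. If $K\le N/2$ and $t^2\ge5K$, then*

$$b(\lfloor k-t\rfloor)\le P^-\le b(\lceil k-t\rceil).$$

*In particular, if $\alpha\le1/2$, $N\alpha\varepsilon^2\ge5$ and $N\alpha(1-\varepsilon)$ is an integer, then*

$$P^-=\mathbb P\big(B_\alpha\le N\alpha(1-\varepsilon)\big),\tag{18}$$

*and the supremum is attained by the Bernoulli loss with parameter $\alpha$.*

**Proof.** The lower bound is (3). For the upper bound, note that $K\ge t$ forces $t\ge5$. We may assume $C\ge\varepsilon$, since $\widehat C\ge0$. Put

$$d=k(1-C)\in[0,k-t],\qquad s=kC-t=k-t-d.$$

If $J=0$, then $C=1$ and $s=0$, so (11) gives the bound $b(0)$.

Otherwise (12) holds. Let $u=d/K$ and $\eta=t/K$, so that $u\le1-\eta$. Since $d\le J-s\le J$, Proposition 4.2 gives

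$$G(s)\le b(J)e^{-cu^2/2}.\tag{19}$$

If $d=0$, the last term in (11) vanishes and we are done. If $d>0$, then, because (14) decreases in $n$,

$$k\,\mathrm{kl}(C-\varepsilon,C)=k\,\mathrm{kl}\Big(\frac{d+t}k,\frac dk\Big)\ge K\,\mathrm{kl}(u+\eta,u).$$

Combining (11), (19) and Proposition 4.3, we obtain

$$\mathbb P(\widehat C\le C-\varepsilon)\le b(J)e^{-cu^2/2}+b(J)\big(1-e^{-cu^2/2}\big)=b(J).$$

When $k-t$ is an integer, $K=k$ and $p(J)=\alpha$, which gives (18). □

Outside the range of Theorem 4.2, we can simply keep the remainder.

**Corollary 4.1.** *For every $\alpha\in(0,1]$, if $t\ge3$, then*

$$\max_{j\le\lfloor k-t\rfloor}b(j)\le P^-\le\max_{j\le\lceil k-t\rceil}b(j)+e^{-2N\alpha\varepsilon^2}.$$

**Proof.** Combine (3), (11), (7) and Theorem 4.1(c). □

For the indices above, $j+t<k+1\le4k/3$, so the Chernoff bound gives $b(j)\le e^{-t^2/(2(j+t))}\le e^{-3N\alpha\varepsilon^2/8}$. When $t<3$, the bound (1) exceeds one. Hence Corollary 4.1 improves (1) for every choice of parameters at which (1) is informative.

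**Remark 4.1.** Neither $\alpha\le1/2$ nor a lower bound on $N\alpha\varepsilon^2$ can be omitted from (18). Fix $\alpha<1$ and $x>0$, and let $N\to\infty$ with $t/\sqrt N\to x$ and $k-t$ an integer. The right side of (18) tends to $\Phi(-x/\sqrt{\alpha(1-\alpha)})$, which is less than $1/2$.

If $\alpha>1/2$, the Bernoulli loss with parameter $1/2$ gives the larger limit $\Phi(-2x)$.

If $\alpha\le1/2$, take $X=\frac12\mathbf 1\{V\le\alpha\}+\frac12\mathbf 1\{V\le\alpha/2\}$. With $M_r=|\{i:V_i\le r\}|$,

$$2k(C-\widehat C)=(k-M_\alpha)^++\tfrac k2-\min(M_{\alpha/2},k).$$

After division by $\sqrt N$, this converges in distribution to $Z_1^++Z_2$, where $(Z_1,Z_2)$ is a centered, nondegenerate Gaussian vector. Since $\mathbb P(Z_1^++Z_2>0)>\mathbb P(Z_2>0)=1/2$, this three-point loss violates (18) when $x$ is small and $N$ is large.

## 5. Conclusions

We have identified the exact worst-case error probabilities of the simple CVaR estimator for bounded losses, under the conditions of Theorems 3.2 and 4.2. In that range, Bernoulli losses are extremal, and no bound depending only on $N$, $\alpha$ and $\varepsilon/U$ can be smaller. Three questions remain.

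1. *Noninteger parameters.* Our upper and lower bounds then differ by one index of $b$. We expect, but have not proved, that Bernoulli losses remain extremal for optimistic errors.
2. *The range of Theorem 4.2.* The smallest constant that can replace 5 is positive by Remark 4.1, but its value is unknown. For $\alpha>1/2$, it is open whether the exponential term in Corollary 4.1 can be removed when $N\alpha\varepsilon^2$ is large.
3. *Other risk measures.* It would be useful to know the extremal losses for spectral risk measures and for general optimized certainty equivalents.
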